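# Collision-Free Set Aggregation of Lagrangian Systems over Switching Graphs: Random Dither Gives the Optimal Order of Mean-Square Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set aggregation with collision avoidance for $n$ Lagrangian systems in $\mathbb R^m$, $m\ge2$, over a switching undirected graph. Each system knows one convex set, and the group must gather near the bounded intersection of these sets. Because the systems cannot overlap, their root-mean-square distance to the intersection is at least of order $n^{1/m}$. We show that a model-independent potential-field law attains this order when each system adds a bounded random dither. We assume bounded weighted degrees and a joint coercivity condition on the sets and graphs, with constants independent of $n$, and we use gains that grow polynomially in $n$. From every collision-free initial state, collisions never occur, and the optimal order holds with high probability at each time after an explicit transient. The graph may be chosen by an adversary who observes the motion. In contrast, on an explicit compact set of initial states, no deterministic controller with continuous dependence on the initial state guarantees an order better than $n$ at any given time.

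## I. Introduction

Gathering a team of vehicles in a region that no single vehicle knows completely is a basic coordination task. For first-order agents with convex local sets, it is solved by projected consensus [3], [4]. For Lagrangian agents, model-independent consensus laws are known for fixed undirected graphs [5]. Switching graphs have been treated semiglobally by model-independent feedback [6] and globally by dynamic feedback [7]. These works allow the agents to meet at one point.

Meng, Yang, Shi, Dimarogonas, Hong and Johansson [1] formulated set aggregation for Lagrangian systems; see also [2]. They proved convergence for fixed graphs and, using the exact model and large damping, for switching graphs. For a fixed graph they also added a repulsive barrier, and bounded the final distance to the target in terms of the initial energy. They left the combination of switching and collision avoidance open, including the question of boundedness. In their simulation of this case the formation never settles.

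There is also a quantitative question: how close can the group get? Volume alone permits a distance of order $n^{1/m}$, but a potential field can hold the agents in a line of length proportional to $n$. Swarm size and scalability are studied in [8], [9], and diameter bounds are known for global minimizers of interaction energies [10], [11]. Recent work with barriers proves convergence to some equilibrium [12], or stability under an average dwell time [13]. Random motion is a classical way to escape traps and saddles [14], [15], and the long-time behavior of two or three attracting Brownian balls is analyzed in [16]. For a fixed potential, a Gibbs measure describes the noisy system in the long run. It says nothing about the transient, however, and it is not available when a switching graph keeps supplying energy. We know of no earlier bound of the packing order under switching.

This work determines the attainable order of the root-mean-square distance, under Assumptions 1–3 below. The contributions are the following.

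- We add a position-dependent damping term to the collision avoidance law of [1]. For large damping, the resulting law keeps all solutions bounded and collision-free under switching, with error $O(n)$. No deterministic controller with continuous dependence on the initial state improves this order uniformly on compact sets (Theorem 1).
- Our main result is that bounded random dither, with suitable polynomial gains, lowers the error to the optimal order $n^{1/m}$ with high probability. This holds from every collision-free initial state and against every nonanticipating choice of graphs (Theorem 2).

The main tool is an inequality for the barrier whose constant is independent of $n$ (Proposition 2). A compressed agent without lateral support is unstable, so noise dislodges it. A compressed network with lateral support obeys an isoperimetric inequality, so it cannot be thin. The destabilizing effect of compression is familiar in the physics of jamming [17]. The isoperimetric step is a variant of Serre's compensated integrability [18], [19], which we prove by semidiscrete transport in the spirit of [20].

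Section II gives the preliminaries and the problem definition. Sections III and IV treat aggregation without and with dither. Section V concludes the paper.

## II. Preliminaries

Throughout, $n,m\ge2$. The letter $C$ denotes a constant that may change from line to line and depends only on the *data* listed in Section II-D. In particular, it does not depend on $n$. Constant factors are absorbed into powers such as $n^C$.

### A. Convex analysis

For a nonempty closed convex set $\mathcal S$, let $P_{\mathcal S}$ be the projection and $\|x\|_{\mathcal S}$ the distance. The map $x\mapsto x-P_{\mathcal S}(x)$ is 1-Lipschitz, and
$$
(x-z)^T(x-P_{\mathcal S}(x))\ge\|x\|_{\mathcal S}^2,\qquad z\in\mathcal S. \tag{1}
$$
We use two classical facts.

**Lemma 1.**

1. [21] Let $q_1,\dots,q_n\in\mathbb R^m$ be distinct, and let $\omega_1,\dots,\omega_n>0$ sum to one. There are numbers $t_i$ such that the polytopes
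$$\mathcal K_i=\{y\in[-\tfrac12,\tfrac12]^m:\ y^Tq_i-t_i\ge y^Tq_j-t_j\ \text{ for all } j\}$$
have volumes $\omega_i$.
2. [22] The distance from the centroid of a convex body in $\mathbb R^m$ to a supporting hyperplane is at least $1/(m+1)$ times the width of the body in the normal direction.

### B. Graph theory

The graph at time $t$ has nodes $\mathcal V=\{1,\dots,n\}$ and weights $a_{ij}(t)=a_{ji}(t)\ge0$, measurable in $t$. A zero weight means that the link is absent. We write $L_t$ for the Kronecker product of its Laplacian with $I_m$. No dwell time is imposed.

### C. Collision avoidance potential

Fix a safety distance $r>0$, a sensing radius $R>r$, and an exponent $\beta\ge\max\{2,m-2\}$. For $d>r$, set
$$
w(d)=\max\Big\{0,\frac{R^2-d^2}{d^2-r^2}\Big\},\qquad V=w^\beta,\qquad f=-V'.
$$
The choice $\beta=2$, allowed for $m\le4$, gives the avoidance force of [1]. On $(r,R)$ we have $-w'=2d(1+w)^2/(R^2-r^2)$. Hence $f$ is comparable to $w^{\beta-1}(1+w)^2$, and
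$$
V\le Cf,\qquad |V''|\le C(1+wf). \tag{2}
$$

Let $\mathcal Q=\{q\in\mathbb R^{mn}:\|q_i-q_j\|>r\text{ for }i\ne j\}$. On $\mathcal Q$, let $V_{ij}$ and $f_{ij}$ be the values of $V$ and $f$ at $\|q_i-q_j\|$. Let $e_{ij}$ be the unit vector along $q_i-q_j$. Define
$$
U=\sum_{i<j}V_{ij},\qquad G=-\nabla U,\qquad \bar f=\sum_{i<j}f_{ij}.
$$
The force $G$ is locally Lipschitz, with components $G_i=\sum_jf_{ij}e_{ij}$. For any vectors $y_i$,
$$
\sum_iy_i^TG_i=\sum_{i<j}f_{ij}e_{ij}^T(y_i-y_j). \tag{3}
$$

We measure crowding and pressure by
$$
\lambda_i=1+\max_{j\ne i}w(\|q_i-q_j\|),\qquad \lambda=\max_i\lambda_i,\qquad p_i=\lambda_i^{\beta+1},\qquad \Pi=\sum_ip_i.
$$
Each agent has at most $(1+2R/r)^m$ others within distance $R$. Therefore
$$
\sum_jf_{ij}\le Cp_i,\qquad p_i\le C\max_jf_{ij}\ \text{ if }\lambda_i\ge2,\qquad \|\nabla^2U\|\le C\lambda^{\beta+2}. \tag{4}
$$
Derivatives of locally Lipschitz functions are understood almost everywhere. Since $1/(1+w)=(d^2-r^2)/(R^2-r^2)$ on $(r,R)$, the functions $1/\lambda_i$ and $1/\lambda$ are $C$-Lipschitz. In particular, $\|\nabla\lambda_i\|\le C\lambda_i^2$.

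We also use a pair multiplier of interaction Morawetz type [23],
$$
\Xi(q)=\sum_{i<j}\sqrt{1+\|q_i-q_j\|^2}.
$$
It satisfies $\|\nabla_i\Xi\|\le n$ and $\|\nabla^2\Xi\|\le n$. Since $x\mapsto x/\sqrt{1+\|x\|^2}$ is monotone, we have $e_{ij}^T(\nabla_i\Xi-\nabla_j\Xi)\ge r/\sqrt{1+r^2}$. Thus (3) gives
$$
\nabla\Xi^TG\ge \frac{r\bar f}{\sqrt{1+r^2}},\qquad 0\le q^TG\le R\bar f. \tag{5}
$$
Consequently,
$$
U+q^TG\le C\bar f\le C\min\{\Pi,\ n^{3/2}\|G\|\},\qquad \lambda^{\beta+1}\le C(1+n^{3/2}\|G\|). \tag{6}
$$

### D. Problem definition

The agents obey
$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=\tau_i,\qquad i\in\mathcal V, \tag{7}
$$
where $M_i$ is symmetric and continuously differentiable and $C_i$ is locally Lipschitz. We require the standard properties:

1. $k_mI\preceq M_i\preceq k_MI$, with $k_m>0$.
2. $\dot M_i-2C_i$ is skew symmetric.
3. $\|C_i(q_i,\dot q_i)\|\le k_C\|\dot q_i\|$.

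Agent $i$ can evaluate the projection onto its own set $\mathcal X_i$.

**Assumption 1.** Each $\mathcal X_i$ is closed and convex. Their intersection $\mathcal X_0$ is bounded and not empty.

**Assumption 2.** $\sum_ja_{ij}(t)\le\bar a$ for all $i$ and $t$.

**Assumption 3 (joint coercivity).** There are $\rho,D,T>0$ such that, for all $q\in\mathbb R^{mn}$ and $t\ge0$,
$$
\|q\|^2\le nD^2+\rho\Big(\sum_i\|q_i\|_{\mathcal X_i}^2+\frac1T\int_t^{t+T}q^TL_sq\,ds\Big).
$$

The *data* are $m,\beta,r,R,\bar a,\rho,D,T,k_m,k_M,k_C$.

**Remark 1.** Assumption 3 holds with constants independent of $n$ in each of the following cases.

(i) All $\mathcal X_i$ lie in a fixed ball. The graphs are then arbitrary.

(ii) $\mathcal X_0$ lies in a fixed ball, $\|y\|_{\mathcal X_0}^2\le(\rho_0/n)\sum_i\|y\|_{\mathcal X_i}^2$ for all $y$, and the graph averaged over each window of length $T$ has algebraic connectivity at least $g_0$. Here $\rho_0,g_0>0$ are fixed. To check this case, let $\bar q$ be the mean of the $q_i$ and use
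$$
n\|\bar q\|_{\mathcal X_0}^2\le2\rho_0\sum_i\big(\|q_i\|_{\mathcal X_i}^2+\|q_i-\bar q\|^2\big).
$$
The averaged graph term controls $g_0\sum_i\|q_i-\bar q\|^2$. In this case every local set may be unbounded, and every instantaneous graph may be disconnected.

The hypotheses of [1] on linear regularity, weights, dwell time and uniform joint connectivity imply (ii) for each network, although $\rho_0$ and $g_0$ may then depend on $n$.

Let $F^L(q)=(q_i-P_{\mathcal X_i}(q_i))_{i\in\mathcal V}+Lq$. Call $L$ *admissible* if it is the average of $L_t$ over an interval of length at least $T$. Such an $L$ satisfies Assumption 3 with $2\rho$ in place of $\rho$, because complete windows cover at least half of the interval. Assumption 3 also shows that $\|z\|\le D$ for $z\in\mathcal X_0$. Hence (1) gives
$$
q^TF^L(q)\ge\tfrac12\sum_i\|q_i\|_{\mathcal X_i}^2+q^TLq-\tfrac12nD^2.
$$
So there is $\kappa\ge1$, depending only on the data, such that $F^L$ is $\kappa$-Lipschitz and
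$$
\|F^L(q)\|^2\le\kappa(\|q\|^2+n),\qquad q^TF^L(q)\ge\|q\|^2/\kappa-\kappa n \tag{8}
$$
for every admissible $L$. The Lipschitz bound and the first inequality also hold for $L=L_t$. We fix $\theta=4\kappa(\kappa+1)$.

**Definition 1.** The aggregation error of a configuration is
$$
\mathcal R(q)=\Big(\frac1n\sum_i\|q_i\|_{\mathcal X_0}^2\Big)^{1/2}.
$$

It differs from $\|q\|/\sqrt n$ by at most $D$. A ball of radius $s$ contains at most $(1+2s/r)^m$ agents. Choosing $s$ so that this number is $n/2$ gives the packing bound
$$
\mathcal R(q)\ge\frac r{2\sqrt2}\big((n/2)^{1/m}-1\big)-D,\qquad q\in\mathcal Q. \tag{9}
$$
Our objective is to match the order of (9). We use the control
$$
\tau_i=\underbrace{-(k+\|q_i\|)\dot q_i}_{\text{damping}}\ \underbrace{-(q_i-P_{\mathcal X_i}(q_i))}_{\text{target}}\ \underbrace{-\sum_ja_{ij}(t)(q_i-q_j)}_{\text{coordination}}\ \underbrace{-\,c\sum_{j\neq i}\frac{\partial V_{ij}}{\partial q_i}}_{\text{avoidance}}\ +\underbrace{\zeta_i(t)}_{\text{dither}}. \tag{10}
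$$
It does not involve $M_i$ or $C_i$. It differs from the law of [1] by the term $\|q_i\|\dot q_i$, the gain $c>0$, and the dither.

## III. Cooperative aggregation without dither

### A. Boundedness

Write $v=\dot q$ and $E=n^3+\|q\|^2+\|v\|^2+cU(q)$. We allow a bounded input $\zeta$ here, for use in Section IV.

**Proposition 1.** Suppose that Assumptions 1–3 hold, that all entries of $\zeta$ are bounded by $A\ge0$, and that $k\ge C(n^3+nA^2)^{1/2}$. Then every solution of (7), (10) with $q(0)\in\mathcal Q$ exists for all $t\ge0$, is bounded, and stays in $\mathcal Q$. Moreover,
$$
E(t)\le C(n^3+nA^2)\qquad\text{for }t\ge C\big(k\log E(0)+\sqrt{E(0)}\big).
$$

*Proof.* Put $\kappa_0=(R+1)\sqrt{1+r^2}/r$, $\Theta=\frac12\|q\|^2-\kappa_0\Xi$, and $X=\nabla\Theta$. By (5), $X^TG\le-\bar f$. Also $\frac14\|q\|^2-Cn^3\le\Theta\le\frac12\|q\|^2$. Define
$$
\bar L_t=\frac1T\int_t^{t+T}L_s\,ds,\qquad J_t=-\frac1T\int_t^{t+T}(t+T-s)L_s\,ds.
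$$
Then $\dot J_t=L_t-\bar L_t$ and $\|J_t\|\le C$. With $M=\operatorname{diag}(M_i)$, consider
$$
W=\tfrac12v^TMv+cU+\theta W_1+Cn^3,\qquad
W_1=\Theta+\frac1k\Big(X^TMv+\frac13\sum_i\|q_i\|^3+q^TJ_tq\Big).
$$
For a large enough additive constant and the stated $k$,
$$
E/C\le W\le C(E+E^{3/2}/k). \tag{11}
$$

Property 2 and Young's inequality give
$$
\frac d{dt}\big(\tfrac12v^TMv+cU\big)\le-\frac12\sum_i(k+\|q_i\|)\|v_i\|^2+\frac{\|\zeta\|^2+\|F^{L_t}\|^2}k.
$$
Property 2 also gives $\frac d{dt}(M_iv_i)=C_i^Tv_i+\tau_i$. Hence
$$
\begin{aligned}
k\dot W_1={}&v^T\nabla^2\Theta\,Mv+\sum_iX_i^TC_i^Tv_i+\kappa_0\sum_i\|q_i\|\,v_i^T\nabla_i\Xi+2q^TJ_tv\\
&-q^TF^{\bar L_t}+\kappa_0\nabla\Xi^TF^{L_t}+X^T\zeta+cX^TG\\
\le{}&-\frac{\|q\|^2}{2\kappa}-c\bar f+C\Big(n^2\|v\|^2+\sum_i\|q_i\|\|v_i\|^2+n^3+nA^2\Big),
\end{aligned}
$$
where we used (8), Property 3 and Young's inequality. Since $k\ge Cn$, the damping absorbs the velocity terms. By the choice of $\theta$ and (6),
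$$
k\dot W\le-E/C+C(n^3+nA^2).
$$
Together with (11), this shows that
$$
\dot W\le-\frac{\min\{W,(kW)^{2/3}\}}{Ck}\qquad\text{whenever }W\ge C(n^3+nA^2).
$$
Thus $W$ is bounded, which excludes collisions and finite escape. The level $k^2$ is reached within time $C(kW(0))^{1/3}\le C(k+\sqrt{E(0)})$. Below that level, $W$ decreases exponentially at rate $1/(Ck)$ until it reaches $C(n^3+nA^2)$. ∎

### B. The limit of deterministic feedback

Let $\mathcal Q_0\subset\mathcal Q$ be the compact set of configurations with $q_1=0$ and $\|q_i\|=(i-1)R$ for $i\ge2$. A state at rest in $\mathcal Q_0$ has $E\le Cn^3$.

**Theorem 1.** Suppose that Assumptions 1–3 hold.

1. With $\zeta=0$ and $k\ge Cn^{3/2}$, the control (10) gives $\mathcal R(q(t))\le Cn$ after the time in Proposition 1, from every collision-free initial state.
2. Fix a graph signal and any deterministic controller, possibly centralized, dynamic and model-based. Suppose that the solutions starting at rest in $\mathcal Q_0$ stay in $\mathcal Q$ and are jointly continuous in time and initial configuration. Then, for every $t\ge0$, one of them satisfies
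$$
\mathcal R(q(t))\ge r\sqrt{(n^2-1)/12}-D.
$$

*Proof.* The first claim follows from Proposition 1. For the second we use a degree argument of a kind known for configuration spaces [24], [25]; compare the obstruction in [26].

Identify $\mathcal Q_0$ with $(S^{m-1})^{n-1}$. Send an initial configuration to the directions $(e_{21},\dots,e_{n1})$ at time $t$. This map is homotopic to the identity, so it has degree one and is onto. Some solution therefore has $e_{21}=\dots=e_{n1}$ at time $t$. Its agents lie on one line with spacings larger than $r$, and
$$
\frac{\|q\|^2}n\ge\frac1{n^2}\sum_{i<j}\|q_i-q_j\|^2\ge\frac{r^2(n^2-1)}{12}.\qquad∎
$$

## IV. Cooperative aggregation with random dither

Let $\xi_0,\xi_1,\dots\in\{-1,1\}^{mn}$ have independent uniform entries, with each agent drawing its own. Set
$$
\zeta(t)=A\xi_l,\qquad lkh\le t<(l+1)kh. \tag{12}
$$
The weights may now be random, provided that Assumptions 2 and 3 hold for every realization. Let $\mathcal F_l$ be generated by $\xi_0,\dots,\xi_{l-1}$ and the weights before time $lkh$. We call the graph *nonanticipating* if each $\xi_l$ is independent of $\mathcal F_l$. Such a graph may react to the current state and to the current dither.

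**Theorem 2.** Suppose that Assumptions 1–3 hold. There are positive constants $\mu,\varepsilon_0,\nu,C$, depending only on the data, with the following property. Let $\exp(-n^{2/m})\le\delta\le\frac12$, and choose
$$
c=\frac{\mu\, n^{2/m}}{\varepsilon_0},\qquad A\ge(n/\delta)^\nu,\qquad k\ge A^\nu,\qquad h=\frac{2\mu}{A^2}.
$$
For any collision-free initial state, put $t_*=C\big(k\log(AE(0))+\sqrt{E(0)}\big)$. Then, for every nonanticipating graph, the system (7), (10), (12) satisfies:

1. $\|q_i(t)-q_j(t)\|>r$ for all $i\ne j$ and $t\ge0$, in every realization;
2. $\mathbb P\{\mathcal R(q(t))\le Cn^{1/m}\}\ge1-\delta$ for each $t\ge t_*$;
3. $\|\dot q(t)\|\le k^{-1/2}$ for all $t\ge t_*$, in every realization.

By (9), the order $n^{1/m}$ is optimal. The time $t_*$ is bounded over states at rest in $\mathcal Q_0$. Hence, for large $n$, none of the controllers in Theorem 1(2) can give this guarantee.

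Sections IV-A and IV-B concern only the barrier. Section IV-C applies them to the closed loop.

### A. Pressure estimates

Let $S_i=\sum_jf_{ij}e_{ij}e_{ij}^T$, and let $\sigma_i$ be its least eigenvalue. This number measures the support that agent $i$ receives in its weakest direction.

**Lemma 2.** At every point of $\mathcal Q$,
$$
\sum_i\sigma_i\big(\max_jf_{ij}\big)^{1/(m-1)}\le C\Big(\sum_i\|G_i\|\Big)^{m/(m-1)}.
$$

*Proof.* Denote the summands on the left by $b_i$. We may assume that they are not all zero. Take the cells $\mathcal K_i$ of Lemma 1, with volumes $\omega_i$ and centroids $y_i$. Let $\ell_i(e)$ be the width of $\mathcal K_i$ in direction $e$.

A hyperplane normal to $e_{ij}$ separates $\mathcal K_i$ from $\mathcal K_j$, with $\mathcal K_i$ on its positive side. By Lemma 1,
$$
e_{ij}^T(y_i-y_j)\ge\frac{\ell_i(e_{ij})+\ell_j(e_{ij})}{m+1}.
$$
Put $z_i=\sum_jf_{ij}\ell_i(e_{ij})$. Since $\|y_i\|\le\sqrt m/2$, identity (3) gives $\sum_iz_i\le C\sum_i\|G_i\|$.

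For a unit vector $e$ we have $\sum_jf_{ij}|e_{ij}^Te|\ge e^TS_ie\ge\sigma_i$. Taking $e$ along a diameter of $\mathcal K_i$ gives $z_i\ge\sigma_i\operatorname{diam}\mathcal K_i$. If $b_i>0$, then $\mathcal K_i$ lies in a box with one side $z_i/\max_jf_{ij}$ and $m-1$ sides $z_i/\sigma_i$. Comparing volumes gives
$$
z_i\ge\omega_i^{1/m}b_i^{(m-1)/m}.
$$
Sum over $i$ and let $\omega_i$ tend to $b_i/\sum_jb_j$. The result is $(\sum_ib_i)^{(m-1)/m}\le C\sum_i\|G_i\|$. ∎

Lemma 2 says nothing about a straight chain, where every $\sigma_i$ vanishes. The next inequality covers all configurations.

**Proposition 2.** There are $\varepsilon_0\in(0,1]$ and $\kappa_1\ge1$, depending only on $m,\beta,r,R$, such that for $0<\varepsilon\le\varepsilon_0n^{-2/m}$ and $\varphi\in C_c^\infty(\mathcal Q)$,
$$
\int\Pi\,\varphi^2e^{-U/\varepsilon}dx\le\kappa_1\int\big(n\varphi^2+\varepsilon\|\nabla\varphi\|^2\big)e^{-U/\varepsilon}dx. \tag{13}
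$$

*Proof.* Write
$$
\langle g\rangle=\int g\varphi^2e^{-U/\varepsilon}dx,\qquad \mathcal I_i=\varepsilon\int\|\nabla_i\varphi\|^2e^{-U/\varepsilon}dx,\qquad \mathcal I=\sum_i\mathcal I_i.
$$
For a locally Lipschitz field $u:\mathcal Q\to\mathbb R^m$, integration by parts in $x_i$ gives
$$
\langle u^TG_i+\varepsilon\operatorname{div}_iu\rangle=-2\varepsilon\int\varphi\,u^T\nabla_i\varphi\,e^{-U/\varepsilon}dx. \tag{14}
$$
The $i$th diagonal block of $\nabla^2U$ is
$$
H_i=\sum_j\Big(V''(\|x_i-x_j\|)\,e_{ij}e_{ij}^T-\frac{f_{ij}}{\|x_i-x_j\|}(I-e_{ij}e_{ij}^T)\Big).
$$
By (2) and (4),
$$
\|H_i\|\le C\lambda_ip_i,\qquad H_i\preceq C(I+\lambda_iS_i)-\frac{p_i}CI. \tag{15}
$$

*Step 1: net forces.* Take $u=G_i/\lambda_i$. Then $|\operatorname{div}_iu|\le Cp_i$, and the right side of (14) is at most $\frac12\langle\|G_i\|^2/\lambda_i\rangle+2\varepsilon\mathcal I_i$. With $\Gamma=\sum_i\|G_i\|^2/\lambda_i$, we obtain
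$$
\langle\Gamma\rangle\le C\varepsilon(\langle\Pi\rangle+\mathcal I). \tag{16}
$$

*Step 2: agents without lateral support.* Let $\Lambda\ge1$ be a parameter. Constants that depend on it are written $C_\Lambda$. Define
$$
N_i=\Lambda\lambda_i^{-\beta}S_i,\qquad B_i=(I+N_i)^{-1}.
$$
For a partial derivative $\partial$ with respect to $x_i$, (2) and (4) give $\pm\partial S_i\preceq C(\lambda_iS_i+p_iI)$. Hence $\pm\partial N_i\preceq C_\Lambda\lambda_i(I+N_i)$. Since $\partial B_i=-B_i(\partial N_i)B_i$, it follows that $\|\partial B_i\|\le C_\Lambda\lambda_i$.

Take $u=B_iG_i$ in (14). Completing the square and using $0\preceq B_i\preceq I$, we get $\langle\operatorname{div}_iu\rangle\le\mathcal I_i$. On the other hand, $\operatorname{tr}(B_i\lambda_iS_i)\le mp_i/\Lambda$, so (15) gives
$$
\begin{aligned}
\operatorname{div}_iu&\ge-\operatorname{tr}(B_iH_i)-C_\Lambda\lambda_i\|G_i\|\\
&\ge\frac{p_i}C\operatorname{tr}B_i-C-\frac{Cp_i}\Lambda-C_\Lambda\lambda_i\|G_i\|.
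\end{aligned}
$$
Therefore
$$
\Big\langle\sum_ip_i\operatorname{tr}B_i\Big\rangle\le C\Big(\mathcal I+n\langle1\rangle+\frac{\langle\Pi\rangle}\Lambda\Big)+C_\Lambda\Big\langle\sum_i\lambda_i\|G_i\|\Big\rangle. \tag{17}
$$

*Step 3: supported agents.* At a given configuration, let $\mathcal S=\{i:\lambda_i\ge2,\ \operatorname{tr}B_i<\frac12\}$. For $i\notin\mathcal S$ we have $p_i\le2p_i\operatorname{tr}B_i+C$. For $i\in\mathcal S$ we have $\sigma_i\ge\lambda_i^\beta/\Lambda$. By (4), the corresponding summand in Lemma 2 is then at least $p_i^\chi/C_\Lambda$, where
$$
\chi=\frac\beta{\beta+1}+\frac1{m-1}.
$$
The condition $\beta\ge\max\{2,m-2\}$ implies
$$
\chi\ge1,\qquad \frac{(m-1)\chi}m=1-\frac{m-1}{m(\beta+1)}\ge\frac34.
$$
By Jensen's inequality and Lemma 2,
$$
\Big(\frac1n\sum_{i\in\mathcal S}p_i\Big)^\chi\le C_\Lambda\Big(\frac1n\sum_in^{1/m}\|G_i\|\Big)^{m/(m-1)}.
$$
A second use of Jensen's inequality yields
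$$
\sum_{i\in\mathcal S}p_i\le C_\Lambda\sum_i\big(1+(n^{1/m}\|G_i\|)^{4/3}\big).
$$
Since $y^{4/3}\le y^2/\lambda_i+\lambda_i^2$ for $y\ge0$, we obtain the pointwise bound
$$
\Pi\le2\sum_ip_i\operatorname{tr}B_i+C_\Lambda\Big(\sum_i\lambda_i^2+n^{2/m}\Gamma\Big). \tag{18}
$$

*Step 4: absorption.* Integrate (18) and insert (17). Fix $\Lambda$ so that the resulting coefficient of $\langle\Pi\rangle$ on the right is at most $\frac14$. Because $\lambda_i^3\le p_i$, for every $\alpha>0$ we have
$$
\lambda_i\|G_i\|\le\alpha p_i+\frac{\|G_i\|^2}{\alpha\lambda_i},\qquad\lambda_i^2\le\alpha p_i+\alpha^{-2}.
$$
A small fixed $\alpha$ therefore gives
$$
\langle\Pi\rangle\le\tfrac12\langle\Pi\rangle+C\big(\mathcal I+n\langle1\rangle+n^{2/m}\langle\Gamma\rangle\big).
$$
By (16), $n^{2/m}\langle\Gamma\rangle\le C\varepsilon_0(\langle\Pi\rangle+\mathcal I)$. Choosing $\varepsilon_0$ small proves (13). ∎

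### B. A Lyapunov function for the barrier

We next convert (13) into a pointwise inequality, which can be used against any choice of graphs. The use of the Lax–Milgram theorem for this purpose follows [27]. Fix $\varepsilon=\varepsilon_0n^{-2/m}$, and let $\Delta$ denote the Laplace operator on $\mathbb R^{mn}$.

**Lemma 3.** For $N\ge n$, let $\mathcal Q_N=\{x\in\mathcal Q:U(x)\le N,\ \|x\|\le N\}$. There is a smooth function $\psi$ on the $N^{-C}$-neighborhood of $\mathcal Q_N$ whose derivatives of order at most three are bounded by $N^C$, and which satisfies on $\mathcal Q_N$
$$
0\le\psi\le U/\varepsilon+Cn\log N, \tag{19}
$$
$$
\varepsilon\Delta\psi+\frac\varepsilon2\|\nabla\psi\|^2+G^T\nabla\psi\le2n-\frac\Pi{2\kappa_1}. \tag{20}
$$

*Proof.* Let $\Omega=\{x\in\mathcal Q:U<N+1,\ \|x\|<N+1\}$. On $\Omega$, the functions $U,G,\Pi$ and their first derivatives are bounded by $N^C$. Consider on $H_0^1(\Omega)$ the form
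$$
\mathfrak a(z,\varphi)=\int_\Omega\Big(\varepsilon\nabla z^T\nabla\varphi+\Big(n-\frac\Pi{2\kappa_1}\Big)z\varphi\Big)e^{-U/\varepsilon}dx.
$$
By (13), $\mathfrak a(z,z)\ge\frac12\int(\varepsilon\|\nabla z\|^2+nz^2)e^{-U/\varepsilon}dx$. So there is $z\in H_0^1(\Omega)$ with
$$
\mathfrak a(z,\varphi)=\frac1{2\kappa_1}\int_\Omega\Pi\varphi\,e^{-U/\varepsilon}dx\qquad\text{for all }\varphi\in H_0^1(\Omega).
$$
Testing with the negative part of $z$ shows that $z\ge0$. Testing with $z$, and using $\operatorname{vol}\Omega\le(2N+2)^{mn}$, shows that $u=1+z$ satisfies
$$
\int_\Omega u^2e^{-U/\varepsilon}dx\le N^{Cn}. \tag{21}
$$

For $\varphi\ge0$ we have $\mathfrak a(u,\varphi)=n\int\varphi e^{-U/\varepsilon}dx\ge0$. Take $\varphi=\varphi_0e^{U/\varepsilon}/u$, with $0\le\varphi_0\in C_c^\infty(\Omega)$. Then $\psi_0=\log u\ge0$ satisfies, in the sense of distributions,
$$
\varepsilon\Delta\psi_0+\varepsilon\|\nabla\psi_0\|^2+G^T\nabla\psi_0\le n-\frac\Pi{2\kappa_1}. \tag{22}
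$$

Choose $d_0=N^{-C}$ so that each ball of radius $2d_0\sqrt{mn}$ centered in $\mathcal Q_N$ lies in $\Omega$, and so that $U,G,\Pi$ vary by at most $\varepsilon$ on it. Let $\varrho$ be the product of $mn$ copies of a fixed one-dimensional mollifier, scaled to $[-d_0,d_0]$. Put $\psi=\varrho*\psi_0$. On $\mathcal Q_N$,
$$
\big|\varrho*(G^T\nabla\psi_0)-G^T\nabla\psi\big|\le\varepsilon\,\varrho*\|\nabla\psi_0\|\le\frac\varepsilon2\,\varrho*\|\nabla\psi_0\|^2+\frac\varepsilon2.
$$
Convolving (22) and applying Jensen's inequality gives (20).

Finally, let $g\le N^{Cn}$ be a probability density supported in one of these balls, with center $x$. By Jensen's inequality and (21),
$$
0\le\int\psi_0g\le\tfrac12\log\int u^2g\le U(x)/\varepsilon+Cn\log N.
$$
Taking for $g$ a translate of $\varrho$ proves (19). For a multi-index $\alpha$ with $|\alpha|\le3$, take a translate of $|\partial^\alpha\varrho|/\|\partial^\alpha\varrho\|_{L^1}$. This density is at most $(C/d_0)^{mn}$, and $\|\partial^\alpha\varrho\|_{L^1}\le Cd_0^{-3}$. The derivative bounds follow. ∎

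### C. Global set aggregation

*Proof of Theorem 2.* By (6), there is a constant $\kappa_2$ with $x^TG\le\kappa_2\Pi$. Take $\varepsilon_0$ from Proposition 2 and set
$$
\mu=2\kappa_1(\theta\kappa_2+1).
$$
Thus $c=\mu/\varepsilon$ and $1\le c\le n^C$. No constant $C$ below depends on $\nu$, which is chosen last. Claim 1 follows from Proposition 1, applied to each realization.

*Step 1: reduction to first order.* After the time in Proposition 1, we have $\|q\|^2+cU\le n^CA^2$. All forces in (10) other than damping are then bounded by $A^C$. The kinetic energy $K$ satisfies $\dot K\le-kK/C+A^C/k$. After a further time $k$, therefore, $\|v\|\le A^C/k$. This proves claim 3.

Put $x=q+Mv/k$ and $s=t/k$. Then $\|x-q\|\le A^C/k^2$. For large $\nu$, the segment from $q$ to $x$ lies in $\mathcal Q$, and $G$ is $A^C$-Lipschitz on it. Using $\frac d{dt}(M_iv_i)=C_i^Tv_i+\tau_i$, we obtain
$$
\frac{dx}{ds}=cG(x)-F^{L_t}(x)+\zeta+e,\qquad\|e\|\le A^C/k\le1. \tag{23}
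$$
Moreover, $\|x\|^2+cU(x)\le n^CA^2$. From now on, barrier quantities are evaluated at $x$, and we write $g=cG$.

*Step 2: the sampled system.* The terms on the right of (23) other than $g$ have norm at most $n^CA$. We have $U\le Cn\lambda^\beta$. By (6), there is therefore a threshold of the form $n^CA^{\beta/(\beta+1)}$ such that, whenever $U$ exceeds it, $\|g\|$ is at least twice the norm of those terms and $\frac12\|g\|^2$ exceeds the bound on $cU$ from Step 1. Above this threshold, $d(cU)/ds\le-\frac12\|g\|^2$. So $U$ reaches the threshold within one unit of $s$ and never exceeds it again. Since $(\lambda-1)^\beta\le U$, from then on
$$
\lambda^{\beta+1}\le n^CA,\qquad\|dx/ds\|\le n^CA. \tag{24}
$$

Let $l_0$ be a deterministic sampling index from which (23) and (24) hold. We can take $l_0kh\le C(k\log E(0)+\sqrt{E(0)})$. Write $x_l$ for the value of $x$ at $s=lh$.

During one sampling interval, $x$ moves by at most $n^CAh\le n^C/A$. By (24), $\lambda\le(n^CA)^{1/3}$. Since $1/\lambda$ is Lipschitz, the ball of radius $n^C/A$ about $x_l$ lies in $\mathcal Q$, and $\lambda\le2\lambda(x_l)$ on it. By (4) and (6), freezing $x$ at $x_l$ in (23) changes the right side by at most
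$$
n^C\lambda^{\beta+2}/A\le n^CA^{-2/3}(1+\|g\|).
$$
Also $kh\ge T$, so the average of $L_t$ over the interval is admissible. Hence, for $l\ge l_0$,
$$
x_{l+1}=x_l+h\big(g(x_l)+u_l+e_l\big)+\sqrt{2\mu h}\,\xi_l, \tag{25}
$$
where $\|e_l\|\le n^CA^{-2/3}\|g(x_l)\|$ and $u_l$ lies within distance 2 of $-F^L(x_l)$ for an admissible $L$. We can take $e_l=0$ whenever $n^CA^{-2/3}(1+\|g(x_l)\|)\le1$. By (8) and the choice of $\theta$,
$$
\|u_l\|^2\le C(\|x_l\|^2+n),\qquad \|u_l\|^2+\theta x_l^Tu_l\le-2\|x_l\|^2+Cn. \tag{26}
$$
The vectors $u_l$ and $e_l$ may depend on $\xi_l$. We use only these pointwise bounds on them.

*Step 3: a bound independent of $A$.* Let $Z=cU+\frac\theta2\|x\|^2$ and $Z_l=Z(x_l)$. By (26) and the bound on $e_l$, for large $\nu$,
$$
\nabla Z^T(g+u_l+e_l)\le-\tfrac12\|g\|^2-\|x\|^2+\theta x^Tg+Cn
$$
at $x=x_l$. By (6), both $x^Tg$ and $cU$ are at most $Cn^{3/2}\|g\|$. Since $\|x_{l+1}-x_l\|^2\le n^Ch$, the second-order Taylor remainder of $Z$ is at most
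$$
hn^C\lambda^{\beta+2}\le hn^C(1+\|g\|)^{4/3}.
$$
The term linear in $\xi_l$ has conditional mean zero. Young's inequality now gives
$$
\mathbb E[Z_{l+1}\mid\mathcal F_l]\le(1-h/C)Z_l+hn^C. \tag{27}
$$
As $Z_{l_0}\le n^CA^2$, we have $\mathbb EZ_{l'}\le n^C$ once $(l'-l_0)h\ge C\log A$. For such $l'$ and any $l\ge l'$, the sequence $Z_j+(l-j)hn^C$, $l'\le j\le l$, is a nonnegative supermartingale. The maximal inequality yields
$$
\mathbb P\Big\{\max_{l'\le j\le l}Z_j>N\Big\}\le\frac{n^C(1+(l-l')h)}N. \tag{28}
$$

*Step 4: the optimal bound.* Let $N$ be a power of $n/\delta$, with an exponent fixed below that depends only on the data. Then $\log N\le Cn^{2/m}$ and $\{Z\le N\}\subset\mathcal Q_N$. With $\psi$ from Lemma 3, define
$$
Y=\mu\psi+\frac\theta2\|x\|^2,\qquad Y_j=Y(x_j),\qquad\eta=\frac1{2\mu\theta^2}.
$$
Suppose that $Z_j\le N$. For large $\nu$ we can take $e_j=0$, and the step stays in the domain of $\psi$. Taylor's formula gives
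$$
Y_{j+1}-Y_j\le h(g+u_j)^T\nabla Y+\sqrt{2\mu h}\,\xi_j^T\nabla Y+\mu h\,\xi_j^T\nabla^2Y\xi_j+N^Ch^{3/2}.
$$
Use $e^z\le1+z+z^2/2+|z|^3$ for $|z|\le1$, together with $\mathbb E\xi_j=0$ and $\mathbb E\xi_j\xi_j^T=I$. For large $\nu$ this gives
$$
\log\mathbb E\big[e^{\eta(Y_{j+1}-Y_j)}\mid\mathcal F_j\big]\le\eta h\,\mathcal H,
$$
$$
\mathcal H=\mu\Delta Y+\eta\mu\|\nabla Y\|^2+\sup_u\,(g+u)^T\nabla Y+1,
$$
where the supremum is over all $u$ satisfying (26).

By the choice of $\eta$ and Young's inequality,
$$
\eta\mu\|\nabla Y\|^2\le\tfrac14\|\mu\nabla\psi\|^2+\|x\|^2,\qquad
\mu\, u^T\nabla\psi\le\tfrac14\|\mu\nabla\psi\|^2+\|u\|^2.
$$
Multiply (20) by $\mu c$, and use $c\varepsilon=\mu$ and (26). We obtain
$$
\begin{aligned}
\mathcal H&\le\mu c\Big(2n-\frac\Pi{2\kappa_1}\Big)+\theta\kappa_2c\Pi-\|x\|^2+Cn\\
&\le Cnc-c\Pi-\|x\|^2,
\end{aligned}
$$
where the last line uses the definition of $\mu$. By (19) and (6), $Y\le C(c\Pi+\|x\|^2+n\log N)$. Hence, with $\gamma=h/C$ and $B=Cn(c+\log N)$,
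$$
\mathbb E\big[e^{\eta Y_{j+1}}\mid\mathcal F_j\big]\le e^{\eta((1-\gamma)Y_j+\gamma B)}\qquad\text{when }Z_j\le N. \tag{29}
$$
The constants in $\gamma$ and $B$ do not depend on the exponent defining $N$.

Fix $t\ge t_*$ and let $l=\lfloor t/(kh)\rfloor$. Since $Y\le N^C$ on $\mathcal Q_N$, we can choose $l'$ such that
$$
(l-l')h\le C\log N,\qquad (1-\gamma)^{l-l'}\sup_{\mathcal Q_N}Y\le1.
$$
Now fix the exponent defining $N$ so that the right side of (28) is at most $\delta/2$. For large $\nu$ we have $N\le A$, so the definition of $t_*$ ensures that $(l'-l_0)h\ge C\log A$. Thus (28) applies.

Let $\mathcal A_j$ be the event that $Z_{l'},\dots,Z_j\le N$, and put $b_j=\mathbb E[e^{\eta Y_j}\mathbf 1_{\mathcal A_j}]$. By (29) and Jensen's inequality,
$$
b_{j+1}\le e^{\eta\gamma B}b_j^{1-\gamma}.
$$
Iterating gives $b_l\le e^{\eta(B+1)}$. By Markov's inequality and (28), with probability at least $1-\delta$,
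$$
\|x_l\|^2\le Y_l\le B+1+\eta^{-1}\log(2/\delta)\le Cn^{1+2/m}.
$$
Finally, $\|q(t)-x_l\|\le1$ and $\mathcal R(q)\le\|q\|/\sqrt n+D$. This proves claim 2.

Every largeness condition used above has the form $A\ge(n/\delta)^C$ or $k\ge A^C$. A single exponent $\nu$, depending only on the data, meets them all. ∎

### D. Discussions on the scope of the result

For $\delta=n^{-1}$ and large $n$, all gains in Theorem 2 can be chosen polynomial in $n$. If $E(0)\le k^2$, the transient lasts only $O(\log k)$ multiples of $k$, the time constant of the damped attraction. The function $\psi$ is used only in the proof, and no agent computes it.

The theorem has the following limits.

1. It bounds the root-mean-square distance. On the event in claim 2, all but a fraction $\alpha$ of the agents are within $Cn^{1/m}/\sqrt\alpha$ of $\mathcal X_0$. We do not prove this order for the farthest agent.
2. The gains are chosen from $n$ and the data, and the dither uses a common clock. The exponent $\nu$ has not been optimized.
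3. The velocities become small but are not shown to converge to zero.
4. The theorem concerns (10). It makes no claim about the unmodified law of [1].

Theorem 1(2) also leaves open what discontinuous deterministic feedback can achieve.

## V. Conclusions

We have treated set aggregation of Lagrangian systems with collision avoidance and switching communication together. Under bounded degrees and joint coercivity, the best root-mean-square error that continuous deterministic feedback can guarantee uniformly on compact sets has order $n$. A model-independent law with polynomial gains and bounded random dither attains the packing order $n^{1/m}$ with high probability, from every collision-free state and against every nonanticipating graph. A bound for the farthest agent and the least sufficient damping remain to be determined.
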